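# On Covers and Polynomial Algorithms for Completely Local-Global Functions over Locally Chordal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study real-valued Completely Local-Global (CLG) functions given as sums of tables on the maximal cliques of a graph. We prove that if the graph is *locally chordal*, that is, every vertex neighborhood is chordal, then the standard linear programming relaxation is exact. A maximum can therefore be found in time strongly polynomial in the total size of the tables. Coordinates may be non-binary, ties are allowed, and the treewidth may be unbounded.

The result covers all triangle-free graphs. After adding edges, it also gives a polynomial algorithm for every CLG-function over almost every graph with $d$ vertices and average degree at most $d^{1/2-\varepsilon}$, for fixed $\varepsilon>0$. We further show that, over locally chordal graphs, a message passing algorithm finds a maximum in a number of rounds independent of the magnitudes of the numbers.

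Both proofs rest on the fact that the condition on 2-faces which characterizes complete unimodality survives passage to suitable covers of an instance. Without local chordality the relaxation can fail, and we leave the complexity of that case open.

## 1 Introduction

Björklund, Sandberg, and Vorobyov [6] introduced CLG-functions as an abstraction of strategy evaluation in parity and simple stochastic games. The class extends the Completely Unimodal (CU) functions of Hammer *et al.* [9] and Williamson Hoke [20] to non-binary coordinates and coinciding values. Williamson Hoke conjectured that CU-functions can be optimized in polynomial time. We consider this question for functions that are given explicitly, as is usual in pseudo-Boolean optimization: *does the local-global property make a sum of small terms easy to maximize?*

The following lines of work form the background.

**A.** For functions accessed through an oracle, randomized subexponential algorithms are known [6, 12], and the evidence against polynomial ones is strong. Matoušek and Szabó [13] proved a superpolynomial lower bound for random single switching. Baligács, Disser, and Mosis [3] recently proved that every randomized algorithm that sees only the improving directions needs $d^{\Omega(\log d)}$ queries on the $d$-cube. These bounds do not apply to algorithms that inspect the terms of the function.

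**B.** Two earlier results give polynomial algorithms in the explicit setting.

1. If the graph of interacting coordinates has bounded treewidth, dynamic programming maximizes any function [7].
2. Kaznatcheev and Vazquez Alferez [10] showed that many local search algorithms are efficient on *conditionally smooth* Boolean functions, whose coordinates can be settled one after another. This class contains the quadratic CU-functions over triangle-free graphs.

The second is the work closest to ours. Already with ternary terms, our class contains functions of unbounded treewidth in which no coordinate can be settled first (Example 9.1).

**C.** The linear programming relaxation that assigns consistent distributions to cliques is exact for all functions when the graph is chordal; this goes back to Vorob'ev [18]. On triangle-free graphs the general maximization problem is NP-hard. Our main result, Theorem 5.1, shows that for CLG-functions chordality is needed only *within each vertex neighborhood*.

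**D.** Koetter and Vontobel [11] interpreted fractional solutions of such relaxations as ordinary solutions on finite covers of an instance; see also [16]. Ruozzi and Tatikonda [15] used properties shared by all covers to analyze continuous quadratic minimization. We borrow this viewpoint and combine it with the fact that complete unimodality can be checked on 2-faces [9, 20, 6]. A suitable cover creates no new 2-faces apart from additive ones. The lifted optimum is a local maximum of the cover, so it is also a global one.

**E.** Max-product message passing optimizes over finite parts of a universal cover [19]. On graphs with cycles it is known to be exact for special problems such as bipartite matching [5], where the bound on the number of rounds depends on the weights. Theorem 7.1 gives a purely combinatorial bound for CLG-functions over locally chordal graphs.

**Outline.** Section 2 recalls the facts about CLG-functions that we use. Section 3 decomposes locally chordal graphs, and Section 4 lifts functions to covers. Section 5 proves that the relaxation is exact. Section 6 bounds the distance over which coordinates influence each other, and Section 7 derives the message passing algorithm. Section 8 gives applications, including random graphs, and Section 9 gives two examples.

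## 2 Completely Local-Global Functions

**Notational Conventions.** Let $V=\{1,\dots,d\}$. A *hyperstructure* is a product $\mathcal P=\prod_{i\in V}\mathcal P_i$ of nonempty finite sets, and $q\ge 2$ bounds their sizes. For $S\subseteq V$ we write $\mathcal P_S=\prod_{i\in S}\mathcal P_i$, and $x_S$ is the restriction of $x$ to $S$. Objective functions are real-valued. □

A *switch* changes one coordinate of a point and leads to a *neighbor*. A *local maximum* is a point at least as good as all its neighbors. A *substructure* is a product of nonempty subsets of the $\mathcal P_i$, and $[x,y]=\prod_i\{x_i,y_i\}$ is the substructure spanned by $x$ and $y$. It is a *square* if $x$ and $y$ differ in exactly two coordinates. A function is *strict* if neighbors always have different values.

**Definition 2.1 (CLG-function [6])** *A function $f$ on $\mathcal P$ is* CLG *if on every substructure all local maxima are global, any two of them are joined by a path of local maxima, and the same holds for local minima.* □

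CU-functions are the injective CLG-functions on Boolean cubes. We mostly use a weaker property.

**Definition 2.2 (Square condition)** *A function $f$ satisfies the* square condition *if no square has opposite corners $a,b$ and remaining corners $c,c'$ with*
$$f(a)\ge\max\{f(c),f(c')\},\qquad f(b)>\max\{f(c),f(c')\}.$$
*The* interaction *of the square is $|f(a)+f(b)-f(c)-f(c')|$.* □

Every CLG-function satisfies the square condition, since otherwise $a$ and $b$ would be local maxima of the square that are not joined through local maxima. A square with zero interaction never violates the condition.

The next lemma is the part of the local-to-global theorems of [9, 20, 6] that we need. We include a proof.

**Lemma 2.3 (Local to global)** *If $f$ satisfies the square condition, then on every substructure each local maximum is global. If $f$ is also strict, this maximum is unique.*

**Proof.** Let $x$ be a local maximum of $[x,y]$, where $y\ne x$. We show $f(y)\le f(x)$ by induction on the Hamming distance. Let $x'$ be a best neighbor of $x$ in $[x,y]$.

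Suppose $x'$ has a better neighbor $x''$ in $[x',y]$, and let $c$ be the fourth corner of the square containing $x,x',x''$. Then $c$ is a neighbor of $x$ in $[x,y]$. Hence $f(x)\ge f(x')\ge f(c)$ and $f(x'')>f(x')$, which violates the square condition.

So $x'$ is a local maximum of $[x',y]$, and $f(y)\le f(x')\le f(x)$. The last inequality is strict when $f$ is strict. □

Ties can be removed by unary terms; compare [6, Theorem 9.2].

**Lemma 2.4 (Breaking ties)** *Let $f$ be CLG and let $\rho_i:\mathcal P_i\to\mathbb N$ be injective. For all sufficiently small $\eta>0$, the function $f_\eta(x)=f(x)+\eta\sum_i\rho_i(x_i)$ is strict and satisfies the square condition. It has the same interactions as $f$, and its maximum is a maximum of $f$.*

**Proof.** Only the square condition needs an argument. Suppose opposite corners $a,b$ violate it for $f_\eta$. As $\eta$ is small, both are local maxima of $f$ on the square. By Definition 2.1 they are global maxima, and so is a third corner $c$.

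This corner has the same value as both its neighbors. It is therefore also a local minimum, and hence a global minimum. Thus $f$ is constant on the square and the interaction is zero, a contradiction. □

## 3 Locally Chordal Graphs

Let $G=(V,E)$ be a graph and $\mathcal K$ the set of its maximal cliques. We call $f$ a *sum over $G$* if it is given by tables $f_K:\mathcal P_K\to\mathbb R$ with
$$f(x)=\sum_{K\in\mathcal K}f_K(x_K).$$
A term on a smaller clique can be added to any maximal clique containing it. Let $M=\sum_K|\mathcal P_K|$ be the total size of the tables. The individual tables need not be CLG.

**Definition 3.1 (Local chordality)** *A graph is* chordal *if it has no induced cycle of length at least four. It is* locally chordal *if the neighbors of every vertex induce a chordal graph.* □

Equivalently, the graph has no induced wheel with a rim of length at least four. Chordal graphs and triangle-free graphs are locally chordal. So is every graph in which each edge lies in exactly one maximal clique, since its neighborhoods are disjoint unions of cliques.

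Every nonempty chordal graph has a vertex whose neighbors form a clique. Deleting such vertices one at a time proves two standard facts. First, a chordal graph with $m\ge1$ vertices has at most $m$ maximal cliques. Second, if a chordal graph has $c$ connected components, then
$$\sum_{Q}(-1)^{|Q|}=1-c, \tag{1}$$
where $Q$ ranges over all its cliques, including the empty one.

We now arrange the maximal cliques in a junction graph, in the sense of Aji and McEliece [2], with a stronger tree property. Related decompositions of locally chordal graphs are studied in [1].

**Theorem 3.2 (Junction graph)** *If $G$ is locally chordal, one can construct in polynomial time a graph $\Gamma$ with node set $\mathcal K$ such that, for every nonempty clique $S$ of $G$, the nodes containing $S$ induce a tree $\Gamma_S$.*

**Proof.** For a nonempty clique $S$, let $L_S$ be the graph induced by the vertices outside $S$ that are adjacent to all of $S$. It is chordal. Let $c(S)$ be its number of components, so that $c(S)=0$ exactly when $S$ is maximal.

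For each component of $L_S$, choose a maximal clique containing $S$ and a vertex of that component. Join the chosen cliques by a star with $c(S)-1$ edges. Two of these cliques intersect exactly in $S$, so different sets $S$ produce different edges. This defines $\Gamma$.

Only intersections of two maximal cliques produce edges, and each vertex lies in at most $d$ maximal cliques. Hence the construction takes polynomial time.

We show that $\Gamma_S$ is connected by downward induction on $|S|$. If $S$ is maximal, it is a single node. Otherwise its nodes are covered by the connected graphs $\Gamma_{S\cup\{v\}}$, $v\in L_S$. For adjacent $v,v'$ these graphs share a node, so each component of $L_S$ yields a connected subgraph. The star for $S$ joins these subgraphs.

It remains to count. The edges of $\Gamma_S$ are those produced by cliques $T\supseteq S$. By (1) applied to $L_T$, the number of nodes minus the number of edges equals
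$$\sum_{T\supseteq S}\bigl(1-c(T)\bigr)=\sum_{U\supseteq S}\ \sum_{S\subseteq T\subseteq U}(-1)^{|U\setminus T|}=1,$$
where $T$ and $U$ range over cliques. Thus $\Gamma_S$ is a tree. □

We abbreviate $\Gamma_{\{i\}}$ to $\Gamma_i$. The whole graph $\Gamma$ may have many cycles.

## 4 Lifting CLG-Functions to Covers

Fix a locally chordal graph $G$, a junction graph $\Gamma$ as above, and a sum $f$ over $G$.

A *cover* is a graph $\widehat\Gamma$, possibly infinite, with a map $p:\widehat\Gamma\to\Gamma$ that sends the neighbors of every node bijectively to the neighbors of its image. Since $\Gamma_S$ is a tree, $p$ maps each component of $p^{-1}(\Gamma_S)$ isomorphically onto $\Gamma_S$.

For every $i\in V$ and every component of $p^{-1}(\Gamma_i)$ we introduce a variable $\hat\imath$ with domain $\mathcal P_i$. It is a *copy* of $i$, and it *occurs* at the nodes of that component. At a node over $K$, exactly one copy of each $i\in K$ occurs. We attach to that node the term $f_K$, evaluated on these copies. Two distinct copies are *adjacent* if they occur at a common node.

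**Lemma 4.1 (Neighborhoods of copies)** *Let $\hat\imath$ be a copy of $i$.*

1. *It occurs at exactly one node over each maximal clique containing $i$.*
2. *If $\hat\imath$ is adjacent to a copy $\hat\jmath$ of $j$, they occur together over every maximal clique containing $i$ and $j$. In particular, $\hat\imath$ is adjacent to at most one copy of $j$.*
3. *Let $\hat\imath,\hat\jmath$ be adjacent and $k\notin\{i,j\}$. If $\hat\imath$ is adjacent to a copy $\hat k$ of $k$, and $\hat\jmath$ to a copy $\hat k'$ of $k$, then $\hat k=\hat k'$.*

**Proof.** Claim 1 holds because the component of $\hat\imath$ maps isomorphically onto $\Gamma_i$.

For Claim 2, take the component of $p^{-1}(\Gamma_{\{i,j\}})$ containing a common node. Both copies occur at all its nodes, and it maps onto $\Gamma_{\{i,j\}}$. Uniqueness of $\hat\jmath$ now follows from Claim 1.

In Claim 3, the set $\{i,j,k\}$ is a clique and lies in some $K\in\mathcal K$. Consider the node over $K$ at which $\hat\imath$ occurs. By Claims 1 and 2, the copies $\hat\jmath$ and $\hat k$ occur there, and then so does $\hat k'$. Hence $\hat k=\hat k'$. □

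The *lift* $\hat z$ of a point $z\in\mathcal P$ gives the value $z_i$ to every copy of $i$.

**Theorem 4.2 (Lifting)** *Suppose $f$ satisfies the square condition, and let $z$ be a maximum of $f$. Let $W$ be a finite set of copies. Let $F$ be the sum of the terms at all nodes where a member of $W$ occurs, with the copies outside $W$ fixed according to $\hat z$. Then:*

1. *$F$ satisfies the square condition;*
2. *every nonzero interaction of $F$ is an interaction of $f$ and involves two adjacent copies;*
3. *$\hat z_W$ is a global maximum of $F$;*
4. *if $f$ is strict, so is $F$.*

**Proof.** Consider a square of $F$ in which $\hat\imath$ and $\hat\jmath$ vary. If they are not adjacent, no term involves both, and the interaction is zero.

Suppose they are adjacent. By Lemma 4.1, the nodes at which one of them occurs correspond bijectively to the maximal cliques meeting $\{i,j\}$. Among all these nodes, at most one copy of each coordinate occurs. The fixed values of those copies therefore define a partial assignment to $V\setminus\{i,j\}$. Extend it arbitrarily. On the resulting square of $\mathcal P$, the values of $f$ differ from the four values of $F$ by a common constant. This proves Claims 1 and 2.

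In the same way, the change of $F$ under a switch of $\hat\imath$ equals the change of $f$ under the same switch of $i$ at some point of $\mathcal P$. This proves Claim 4. For a switch at $\hat z_W$, that point can be taken to be $z$. So $\hat z_W$ is a local maximum of $F$, and Lemma 2.3 gives Claim 3. □

## 5 Reducing CLG-Optimization to Linear Programming

A *consistent family* $\mu$ consists of probability distributions $\mu_K$ on $\mathcal P_K$, $K\in\mathcal K$, such that any two distributions $\mu_K,\mu_L$ have the same marginal on $K\cap L$. Define
$$\mathrm{LP}(f)=\max_{\mu}\ \sum_{K\in\mathcal K}\ \sum_{u\in\mathcal P_K}\mu_K(u)f_K(u),$$
where the maximum is over consistent families. Every point of $\mathcal P$ gives a consistent family, so $\mathrm{LP}(f)\ge\max f$.

**Theorem 5.1 (Exactness)** *Let $f$ be a sum over a locally chordal graph. If $f$ satisfies the square condition, in particular if $f$ is CLG, then $\mathrm{LP}(f)=\max f$.*

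**Proof.** The consistent families form a rational polytope, so some optimal family $\mu$ is rational. Let $N$ be a common denominator of its entries.

We build a cover of $\Gamma$. Over each $K$ take $N$ nodes, and give the label $u\in\mathcal P_K$ to exactly $N\mu_K(u)$ of them. For each edge $KL$ of $\Gamma$, join the nodes over $K$ to the nodes over $L$ by a perfect matching in which matched labels agree on $K\cap L$. Such a matching exists because the two marginals are equal.

The nodes at which a copy $\hat\imath$ occurs are connected by edges over $\Gamma_i$. Along each such edge the labels agree in coordinate $i$. Hence the labels define one value for every copy, and so an assignment $\hat x$.

Apply Theorem 4.2 with $W$ the set of all copies and $z$ a maximum of $f$. We obtain
$$N\cdot\mathrm{LP}(f)=F(\hat x)\le F(\hat z)=N\cdot f(z).\qquad\square$$

We use the following theorem of Tardos [17]. A linear program can be solved with a number of arithmetic operations polynomial in the encoding length of its constraint matrix alone. For rational input, all intermediate numbers have polynomial length.

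**Corollary 5.2 (Strongly polynomial optimization)** *A CLG-function given as a sum over a locally chordal graph, with rational tables, can be maximized in time strongly polynomial in $d+M$.*

**Proof.** The constraint matrix has size polynomial in $d+M$ and entries $0,\pm1$, so Tardos's theorem applies. First compute $\mathrm{LP}(f)$. Then, for $i=1,\dots,d$, restrict $\mathcal P_i$ to a single element for which the value of the relaxation stays the same.

Restrictions of CLG-functions are CLG, so by Theorem 5.1 such an element always exists. The final point has value $\mathrm{LP}(f)$. At most $1+\sum_i|\mathcal P_i|$ linear programs are solved. □

The algorithm can be run without knowing whether $f$ is CLG. If it completes, its output is a certified maximum. If it finds no suitable element at some step, then $f$ is not CLG.

**Corollary 5.3 (Simultaneous maximization)** *Under the assumptions of Theorem 5.1, there are tables $g_K$ with $f=\sum_Kg_K$ such that every maximum of $f$ maximizes every $g_K$.*

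**Proof.** Attach Lagrange multipliers to the marginal constraints. The multipliers for a pair $K,L$ form a function on $\mathcal P_{K\cap L}$, which is added to $f_K$ and subtracted from $f_L$. This leaves the sum unchanged. By linear programming duality, the resulting tables can be chosen so that $\sum_K\max g_K=\mathrm{LP}(f)=\max f$. □

## 6 The Range of Influence

The result of this section needs no assumption on the graph. Let $R(f)$ be the number of distinct nonzero interactions of $f$. We show that every coordinate with a wrong value lies within $R(f)$ interaction steps of an improving switch. The use of a minimal subcube follows the argument of Remy, Ruet, and Thieffry [14] for Boolean networks with two fixed points.

**Theorem 6.1 (Range of influence)** *Let $f$ be strict and satisfy the square condition, and let $z$ be its maximum. Suppose $y\in\mathcal P$ and $y_r\ne z_r$. Then there are coordinates $r=i_0,i_1,\dots,i_\ell$, with $\ell\le R(f)$, such that:*

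1. *$y$ has an improving switch in coordinate $i_\ell$;*
2. *any two consecutive coordinates vary in some square with nonzero interaction.*

**Proof.** Let $D$ be the set of coordinates where $y$ and $z$ differ. For $U\subseteq D$, let $x(U)$ agree with $z$ on $U$ and with $y$ elsewhere. Choose an inclusion-minimal set $U$ such that $r\in U$ and $x(U)$ is a local maximum of $[x(U),y]$. The set $D$ has both properties, so $U$ exists. Put $x=x(U)$.

For $i\in U$, let $x^i$ be $x$ with coordinate $i$ switched to $y_i$, and define $x^{ij}$ likewise. The *margin* $m_i=f(x)-f(x^i)$ is positive. For distinct $i,j\in U$, draw an arc $j\to i$ if $f(x^{ij})>f(x^j)$.

For such an arc, the square condition and strictness force
$$f(x^j)<f(x^{ij})<f(x^i)<f(x).$$
The interaction of this square is therefore
$$b_{ij}=m_i+\bigl(f(x^{ij})-f(x^j)\bigr)=m_j-\bigl(f(x^i)-f(x^{ij})\bigr),$$
and hence
$$0<m_i<b_{ij}<m_j. \tag{2}$$

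Every $j\in U\setminus\{r\}$ has an outgoing arc. Otherwise $x^j$ would be a local maximum of $[x^j,y]$, contrary to the minimality of $U$. Margins decrease along arcs, so every member of $U$ has a directed path to $r$. By (2), the interactions along this path are positive and strictly decreasing. Its length is thus at most $R(f)$.

By Lemma 2.3, $x$ is the only local maximum of $[x,y]$. Since $y\ne x$, the point $y$ has an improving switch in some coordinate of $U$. Take the path from that coordinate to $r$. □

For a sum over $G$, terms that do not contain both varying coordinates cancel from an interaction. So the interaction depends only on the two pairs of values and on the values of the common neighbors. If adjacent vertices have at most $c$ common neighbors, then
$$R(f)\le|E|\,q^{c+4}. \tag{3}$$
If $f$ is a sum of terms in at most two variables, then $R(f)\le|E|q^4$ for every graph.

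## 7 A Message Passing Algorithm

We now give an algorithm that uses only additions and comparisons. It is the standard max-sum algorithm, run on the junction graph of Theorem 3.2. Write $J\sim K$ for adjacency in $\Gamma$. A message from $K$ to $L$ is a function on $\mathcal P_{K\cap L}$.

**Algorithm 1:** Message Passing on the Junction Graph
**Input:** a sum $f$ over a locally chordal graph, a point $x^0\in\mathcal P$, a number of rounds $t$
**Output:** an element of $\mathcal P_K$ for each $K\in\mathcal K$

(1) For all $K\sim L$, set $m^0_{K\to L}(a)=0$ if $a=x^0_{K\cap L}$, and $m^0_{K\to L}(a)=-\infty$ otherwise.

(2) For $s=0,\dots,t-1$ and all $K\sim L$, set
$$m^{s+1}_{K\to L}(a)=\max_{u\in\mathcal P_K:\ u_{K\cap L}=a}\Bigl(f_K(u)+\sum_{J\sim K,\ J\ne L}m^s_{J\to K}(u_{J\cap K})\Bigr).$$

(3) For each $K$, return a maximizer of $\beta_K(u)=f_K(u)+\sum_{J\sim K}m^t_{J\to K}(u_{J\cap K})$.

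Let $h$ be the largest diameter of a tree $\Gamma_i$. Each vertex lies in at most $d$ maximal cliques, so $h<d$.

**Theorem 7.1 (Convergence)** *Let $f$ be a strict sum over a locally chordal graph that satisfies the square condition, and let $z$ be its maximum. For every $x^0$ and every $t\ge(R(f)+1)h$, Algorithm 1 returns $z_K$ for all $K\in\mathcal K$.*

**Proof.** Fix $K$. The non-backtracking walks in $\Gamma$ that start at $K$ form a rooted tree $\widehat\Gamma$, which is a cover. Let $T$ be the subtree of nodes at distance at most $t$ from the root, and let $W$ be the set of copies occurring in $T$. Call a member of $W$ *pinned* if it also occurs outside $T$.

The nodes of $T$ at which a given copy occurs form a subtree. Hence labelings of the nodes of $T$ that agree along edges correspond to assignments to $W$. Unfolding the recurrence shows that $\beta_K(u)$ is the largest total value of the terms in $T$ over assignments satisfying two conditions: the copies at the root take the values $u$, and the pinned copies agree with the lift of $x^0$.

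Let $u$ be the returned value and $y$ an assignment attaining $\beta_K(u)$. Let $F$ be the function on $W$ from Theorem 4.2. It is strict, satisfies the square condition, has maximum $\hat z_W$, and has $R(F)\le R(f)$. All terms involving an unpinned copy belong to $T$. Consequently $y$ can have an improving switch for $F$ only at a pinned copy.

Suppose $u\ne z_K$. Apply Theorem 6.1 to a copy at the root on which $y$ and $\hat z$ differ. We obtain a sequence of at most $R(f)+1$ successively adjacent copies that starts at the root and ends in a pinned copy.

Each copy occurs on a tree of diameter at most $h$. All occurrences of the last copy are therefore within distance $(R(f)+1)h\le t$ of the root. So it is not pinned, a contradiction. □

For a CLG-function with ties, run the algorithm on $f_\eta$ from Lemma 2.4. The number $\eta$ can be treated symbolically, by computing with lexicographically ordered pairs. The bound on the number of rounds is unchanged.

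**Corollary 7.2** *Suppose each edge of $G$ lies in exactly one maximal clique, and cliques have at most $k$ vertices. Then every CLG sum over $G$ is maximized by $2(|E|q^{k+2}+1)$ rounds of Algorithm 1, with ties broken as above.*

**Proof.** For a clique $S$ with at least two vertices, $L_S$ is complete or empty and produces no edges of $\Gamma$. Hence each $\Gamma_i$ is a star, and $h\le2$. Now use (3) with $c\le k-2$. □

## 8 Applications

### 8.1 Adding Edges

A sum over $G$ is also a sum over any graph obtained from $G$ by adding edges. The algorithm does not need to know which edges to add.

**Corollary 8.1** *Suppose edges can be added to $G$ to obtain a locally chordal graph whose cliques have at most $k$ vertices. Given $k$, every CLG sum over $G$ with rational tables can be maximized with $(dq)^{O(k)}$ arithmetic operations.*

**Proof.** Use the relaxation with one distribution for every set of at most $k$ coordinates, requiring equal marginals on intersections. Each feasible solution restricts to a consistent family for the larger graph, with the same objective value. By Theorem 5.1 the relaxation is exact. Proceed as in Corollary 5.2. □

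This includes the graphs of treewidth less than $k$, which have chordal supergraphs of this kind.

### 8.2 Almost All Sparse Graphs

In [6] it is suggested that CLG-optimization should be polynomial on average under natural distributions. We prove a statement of this kind for the algorithms above. Only the graph is random, and the tables may be chosen adversarially afterwards. The merging procedure below is the clique process from $K_4$-bootstrap percolation, due to Balogh, Bollobás, and Morris [4].

**Lemma 8.2** *Let $k\ge2$. Suppose every set of $v$ vertices of $G$, with $k<v\le3k$, spans fewer than $2v-3$ edges. Then one can add edges to $G$ in polynomial time so that cliques have at most $k$ vertices and each edge lies in exactly one maximal clique.*

**Proof.** Maintain a partition of $E$ into classes, starting with single edges. The vertices of a class are the endpoints of its edges. Apply the following rules as long as possible.

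1. Merge two classes that share at least two vertices.
2. If there are no such classes, merge three classes that meet pairwise in three distinct vertices.

A class with $v$ vertices always has at least $2v-3$ edges. For Rule 1 this follows from $v\le v_1+v_2-2$. For Rule 2 it follows from $v\le v_1+v_2+v_3-3$. The first class with more than $k$ vertices would have at most $3k$ vertices, contrary to the assumption. So all classes have at most $k$ vertices.

Turn the vertex set of each final class into a clique. By Rule 1, two such cliques share at most one vertex. By Rule 2, every triangle lies within one of them. Apart from isolated vertices, these are therefore exactly the maximal cliques of the new graph. □

**Theorem 8.3 (Random graphs)** *Fix $0<\varepsilon\le1/2$. Let $G$ be a random graph on $d$ vertices with independent edges of probability $p\le d^{-1/2-\varepsilon}$. With probability tending to one, every CLG sum over $G$ can be maximized with $q^{O(1/\varepsilon)}d^{O(1)}$ arithmetic operations.*

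**Proof.** Put $k=\lceil1/\varepsilon\rceil+1$. For $k<v\le3k$, the probability that some $v$ vertices span at least $2v-3$ edges is at most
$$2^{v^2}d^{\,v}p^{2v-3}\le2^{v^2}d^{\,3/2-\varepsilon(2v-3)}=O(d^{-1/2}).$$
So Lemma 8.2 applies with probability tending to one. The resulting graph has $O(d^2)$ maximal cliques, each with a table of size at most $q^k$. Apply Corollary 7.2. □

### 8.3 Projection

Optimization by projecting away some coordinates is proposed in [6, Section 7]. It combines well with Corollary 5.2.

We use the result of [6, Section 6], which is based on [12]. Consider a hyperstructure with $k$ coordinates and $n$ coordinate values in total. If every local maximum is global on every substructure, then a maximum can be found in an expected number of $2^{O(\sqrt{k\log n}+\log n)}$ steps, each using polynomially many function evaluations.

**Corollary 8.4** *Let $f$ be a CLG sum over $G$ with rational tables. Suppose a set $X$ of $k\ge1$ vertices is given such that $G-X$ is locally chordal. Then $f$ can be maximized with an expected number of $2^{O(\sqrt{k\log(kq)})}(d+M)^{O(1)}$ arithmetic operations.*

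**Proof.** For $a\in\mathcal P_X$, let $\tilde f(a)=\max_yf(a,y)$. Corollary 5.2 evaluates $\tilde f$ and finds a maximizing $y$.

If $a$ is a local maximum of $\tilde f$ on a substructure $\mathcal Q$, then $(a,y)$ is a local maximum of $f$ on $\mathcal Q\times\mathcal P_{V\setminus X}$. It is therefore global, and so is $a$. Apply the cited algorithm to $\tilde f$. □

## 9 Two Examples

The first example shows that our class is not covered by either of the earlier polynomial cases.

**Example 9.1 (No coordinate can be settled first)** Let $G$ be the line graph of a triangle-free cubic graph. Every vertex lies in two triangles and every edge in exactly one, so $G$ is locally chordal. Such graphs have unbounded treewidth. Order the vertices of each triangle arbitrarily, and define $g$ as follows.

| $u$ | 000 | 100 | 010 | 001 | 011 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
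| $g(u)$ | 0 | 0 | 1 | 2 | 2 | 3 | 4 | 4 |

Raising a coordinate increases $g$ by at least one, except along the three *flat* edges 000–100, 001–011, and 110–111. No square contains two flat edges. On $\{0,1\}^V$ put
$$f(x)=\tfrac12\sum_ix_i-\sum_{K\in\mathcal K}g(x_K).$$
This function is strict, and raising $x_i$ improves it exactly when the move is flat in both triangles containing $i$.

In a square on two adjacent coordinates, one of them has no flat edge in their common triangle. That coordinate prefers $0$ throughout the square. All other squares have zero interaction. Hence both $f$ and $-f$ satisfy the square condition, and $f$ is CLG by Lemma 2.3. Yet every coordinate prefers $1$ at some points and $0$ at others. □

The second example shows that the assumption on the graph in Theorem 5.1 cannot be dropped, even when all cliques are small.

**Example 9.2 (Failure without local chordality)** Take a triangle-free graph $H$ with $m$ vertices and independence number $\alpha$ such that $4(\alpha+1)<m$. Such graphs exist [8]. Let $G$ consist of two copies of $H$ and all edges between them. Its cliques have at most four vertices.

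Identify a Boolean point with a pair $(A,B)$ of vertex sets, one in each copy, and let $e(A)$ count the edges inside $A$. Put
$$g(A,B)=(\alpha+1)(|A|+|B|)-|A||B|+|A|\,e(B)+|B|\,e(A).$$
This is a cubic polynomial whose monomials lie on cliques of $G$. Adding a vertex to $A$ increases $g$ by at least $\alpha+1-|B|+e(B)$. This is at least one, because $B$ contains an independent set of size at least $|B|-e(B)$. The same holds for adding a vertex to $B$. So $f=-g$ is CLG and $\max f=0$.

A maximal clique of $G$ consists of an edge or an isolated vertex from each copy. Treat the two copies independently. From an edge select exactly one endpoint, uniformly at random, and select an isolated vertex with probability $1/2$. These distributions form a consistent family, which shows that
$$\mathrm{LP}(f)\ge m^2/4-(\alpha+1)m>0.\qquad\square$$

## 10 Conclusions

For explicit sums over locally chordal graphs, the local-global property implies that the clique relaxation is exact and that a maximum can be found in strongly polynomial time. This gives a positive answer, for these instances, to the question whether completely unimodal functions can be optimized efficiently. It allows non-binary choices and ties, and it extends to almost all graphs of average degree at most $d^{1/2-\varepsilon}$.

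We have not settled the question for all explicit functions. In particular, we do not know whether all quadratic CU-functions, or all CLG sums over graphs of bounded degree, can be maximized in polynomial time. Example 9.2 shows only that one relaxation fails, and it is not a hardness result. Our algorithms read the individual tables, so they give no bound for single or multiple switching algorithms, nor for game evaluations accessed through an oracle.

A natural next question is whether, on graphs of bounded degree, consistent distributions on balls of some fixed radius always give an exact relaxation for CLG-functions.

## References

[1] T. Abrishami, P. Knappe, and J. Kobler. Locally chordal graphs. Preprint, 2025.

[2] S. M. Aji and R. J. McEliece. The generalized distributive law and free energy minimization. In *39th Allerton Conference on Communication, Control, and Computing*, 2001.

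[3] J. Baligács, Y. Disser, and N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.

[4] J. Balogh, B. Bollobás, and R. Morris. Graph bootstrap percolation. *Random Structures & Algorithms*, 41, 2012.

[5] M. Bayati, D. Shah, and M. Sharma. Max-product for maximum weight matching: convergence, correctness, and LP duality. *IEEE Transactions on Information Theory*, 54, 2008.

[6] H. Björklund, S. Sandberg, and S. Vorobyov. On combinatorial structure and algorithms for parity games. Technical Report 2003-002, Department of Information Technology, Uppsala University, 2003.

[7] Y. Crama, P. Hansen, and B. Jaumard. The basic algorithm for pseudo-Boolean programming revisited. *Discrete Applied Mathematics*, 29:171–185, 1990.

[8] P. Erdős. Graph theory and probability. *Canadian Journal of Mathematics*, 11:34–38, 1959.

[9] P. L. Hammer, B. Simeone, Th. M. Liebling, and D. de Werra. From linear separability to unimodality: a hierarchy of pseudo-Boolean functions. *SIAM Journal on Discrete Mathematics*, 1:174–184, 1988.

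[10] A. Kaznatcheev and S. Vazquez Alferez. When is local search both effective and efficient? Preprint, 2024.

[11] R. Koetter and P. O. Vontobel. Graph-covers and iterative decoding of finite length codes. In *3rd International Symposium on Turbo Codes and Related Topics*, 2003.

[12] J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.

[13] J. Matoušek and T. Szabó. Random Edge can be exponential on abstract cubes. *Advances in Mathematics*, 204:262–277, 2006.

[14] É. Remy, P. Ruet, and D. Thieffry. Graphic requirements for multistability and attractive cycles in a Boolean dynamical framework. *Advances in Applied Mathematics*, 41, 2008.

[15] N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *Journal of Machine Learning Research*, 14, 2013.

[16] N. Ruozzi and S. Tatikonda. Message-passing algorithms: reparameterizations and splittings. *IEEE Transactions on Information Theory*, 59, 2013.

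[17] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34:250–256, 1986.

[18] N. N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7:147–163, 1962.

[19] Y. Weiss and W. T. Freeman. On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Transactions on Information Theory*, 47, 2001.

[20] K. Williamson Hoke. Completely unimodal numberings of a simple polytope. *Discrete Applied Mathematics*, 20:69–81, 1988.
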